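\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof of Minimax Duality\\ for Excess Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The minimax excess risk of a learning problem is at least its Bayesian excess risk under any prior. Hafez-Kolahi, Moniri, and Kasaei showed that the supremum over priors closes this gap when the loss is bounded and the model is compact in total variation. Their proof relies on weak compactness of the set of priors and on a general minimax theorem. In this paper, we give a direct proof that uses no minimax theorem, separating hyperplane, induction, or regret bound. After a classical discretization, the learner draws a prior at random from an explicit distribution and plays a best response to it. One application of the fundamental theorem of calculus shows that this strategy is nearly minimax. We also recover the parametric form of the theorem and the resulting information-theoretic bounds.
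\end{abstract}

\begin{IEEEkeywords}
excess risk, minimax theorems, random priors, frequentist-Bayesian duality.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{E}{xcess} risk measures what a learner loses by not knowing the distribution of the data. When that distribution is drawn from a known prior, the smallest achievable excess risk can be bounded in terms of a conditional mutual information \cite{XR,HMKB}. A frequentist guarantee asks for more, since one algorithm must do well under every distribution in the model.

Hafez-Kolahi, Moniri, and Kasaei \cite{HMK} connected the two settings through a zero-sum game between an algorithm designer and the world. Their main result \cite[Theorem 1]{HMK} says that the randomized game has a value if the loss is bounded and the model is compact in total variation. A Bayesian bound that holds for all priors is then a minimax bound. The same method has since been applied to reinforcement learning \cite{Bongole}.

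The proof in \cite{HMK} verifies the hypotheses of a general minimax theorem \cite[Theorem 7.1]{CBL}. A shorter route, due to Wald \cite{Wald}, approximates the game by a finite one and applies von Neumann's theorem \cite{vN}. In both cases the exchange of infimum and supremum takes place inside the quoted result.

In this paper, we carry out the exchange directly. We keep Wald's discretization, and then write down a strategy for the designer and bound its risk by evaluating an integral in one variable. The proof assumes nothing beyond elementary integration.

Sections \ref{sec:game} and \ref{sec:info} state the results, and Section \ref{sec:discussion} compares the argument with earlier ones. Complete proofs appear in the appendix, where that of the main theorem comes first.

\section{Notations and preliminaries}
Let $\mathcal X$ and $\mathcal Y$ be measurable spaces, and write $Z=(X,Y)\in\mathcal Z=\mathcal X\times\mathcal Y$. A model is a nonempty family $\{P^w: w\in\cW\}$ of distributions on $\mathcal Z$. A set of distributions is regarded as a model indexed by itself. Under $\E^w$, the training samples $Z^n=(Z_1,\dots,Z_n)$ and the test sample $(X,Y)$ are independent with law $P^w$.

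The loss $\ell:\mathcal Y\times\mathcal Y\to[0,B]$ is measurable, and $\cA$ is the set of algorithms, that is, of measurable maps $A:\mathcal Z^n\times\mathcal X\to\mathcal Y$. The excess risk is
\begin{equation}\label{eq:excess}
e(A,w)=\E^w\ell(A(Z^n,X),Y)-\inf_f\E^w\ell(f(X),Y),
\end{equation}
where $f$ ranges over measurable maps $\mathcal X\to\mathcal Y$. In particular $|e|\le B$.

The total variation distance is $\TV(P,Q)=\sup_E|P(E)-Q(E)|$. If $g$ takes values in $[0,B]$, then $\E_Pg=\int_0^BP(g>t)\,dt$, and hence
\begin{equation}\label{eq:tv}
|\E_Pg-\E_Qg|\le B\,\TV(P,Q).
\end{equation}
A model is \emph{totally bounded} if, for every $\delta>0$, it is covered by the $\TV$-balls of radius $\delta$ around finitely many of its members. Every model that is compact in total variation has this property.

We write $\Delta(\cW)$ and $\Delta(\cA)$ for the sets of priors and of randomized algorithms. They may be any sets of probability measures that contain the finitely supported ones and for which the expected payoff $\E_{A,W}[e(A,W)]$, with $A$ and $W$ independent, is defined. This covers the choices made in \cite{HMK}. Logarithms are natural.

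\section{Game of excess risk and random priors}\label{sec:game}
Suppose the world moves first and must announce a finitely supported prior. The excess risk it can force is
\begin{equation}\label{eq:v}
v=\sup_{P_W\text{ finitely supported}}\ \inf_{A\in\cA}\E_W[e(A,W)].
\end{equation}
The task is to show that a designer who moves first, and may randomize, can come arbitrarily close to $v$.

\subsection{Minimax theorems for excess risk}
\begin{theorem}\label{thm:main}
Let the loss take values in $[0,B]$, and let the model be compact, or only totally bounded, in total variation. For every $\eps>0$ there is a finitely supported $P_\cA$ such that
\begin{equation}\label{eq:goal}
\E_{A\sim P_\cA}[e(A,w)]\le v+3\eps\quad\text{for all }w\in\cW.
\end{equation}
Consequently,
\begin{align}
&\sup_{P_W\in\Delta(\cW)}\ \inf_{P_\cA\in\Delta(\cA)}\E_{A,W}[e(A,W)]\nonumber\\
&\qquad=\inf_{P_\cA\in\Delta(\cA)}\ \sup_{P_W\in\Delta(\cW)}\E_{A,W}[e(A,W)]=v.\label{eq:duality}
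\end{align}
\end{theorem}

The compact case of \eqref{eq:duality} gives \cite[Theorem 1]{HMK}. The parametric result \cite[Theorem 2]{HMK}, which is proved separately there, follows from it.

\begin{theorem}\label{thm:param}
Let the loss be bounded and let $\cW$ be a compact metric space. Suppose the $P^w$ have densities $p_w$ with respect to a common measure, and $w\mapsto p_w(z)$ is continuous for every $z$. Then the conclusions of Theorem \ref{thm:main} hold.
\end{theorem}

The boundedness of $\mathcal X$, $\mathcal Y$, and the densities, which is assumed in \cite{HMK}, is not needed.

\subsection{Why does a random prior work?}
Consider a game with finitely many distributions $w_1,\dots,w_N$ and algorithms $A_1,\dots,A_M$, and fix a target $c$ above its maximin value. Regard $u\in[0,\infty)^N$ as an unnormalized prior. The margin by which a best response to $u$ beats the target is
\[
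h(u)=\max_j\sum_i u_i\big(c-e(A_j,w_i)\big).
\]
The choice of $c$ makes $h$ grow linearly, so $\exp(-h)$ can be normalized to a probability density. The designer draws $u$ from this density and plays a best response. The margin of that response at the single distribution $w_i$ is $\partial h/\partial u_i$. Its average is nonnegative, because $(\partial h/\partial u_i)\exp(-h)$ is the derivative of $-\exp(-h)$, which is negative at $u_i=0$ and vanishes at infinity.

For an example, take two algorithms with risk vectors $(0,a)$ and $(b,0)$, where $a,b>0$, and let $c>ab/(a+b)$. The ray through $(a,b)$ divides the quadrant into the two cones on which they are best responses. The integrals of $\exp(-h)$ over these cones are $b/(cD)$ and $a/(cD)$, where $D=c(a+b)-ab$. The algorithms are therefore played with probabilities $b/(a+b)$ and $a/(a+b)$, which is the minimax strategy.

\subsection{A history of the ingredients}
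The reduction of a totally bounded game to a finite one is Wald's \cite[Ch.~2]{Wald}. Together with the Lipschitz estimate \eqref{eq:lip} below, his theorem already implies the statement of Theorem \ref{thm:main}, including its extension to totally bounded models.

It is also classical that the risk vector of a Bayes rule is a gradient of the Bayes risk. Hannan \cite{Hannan} used Bayes responses to randomly perturbed weights to control regret in repeated play. Online learning has more recently been used to construct nearly minimax statistical procedures \cite{Gupta,Aradillas}. Those constructions average over many rounds, whereas ours makes a single draw.

The integral identity is closest to one from convex geometry. For a finite convex function $\psi$ on $\mathbb R^N$ with $\exp(-\psi)$ integrable, $\nabla\psi$ has mean zero under the weight $\exp(-\psi)$. This is the centering of moment measures in Cordero-Erausquin and Klartag \cite[Proposition 1 and Lemma 4]{CK}. It is a functional form of Minkowski's relation that the area-weighted facet normals of a polytope sum to zero, and it is the simplest case of Stein's integration by parts. On the orthant a boundary term appears, and it has the sign that the minimax inequality requires.

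The contribution of this paper is to use that boundary term in place of a minimax theorem. We are not aware of an earlier proof that does so.

\section{Upper bounds on minimax excess risk}\label{sec:info}
The duality is used in \cite[Theorem 6]{HMK} to transfer the Bayesian bounds of \cite{XR,HMKB} to the minimax setting. We include this consequence so that the whole derivation can be read in one place. For $n\ge1$, let $I_n$ and $\kappa_n$ be the suprema of $I(W;Y|X,Z^n)$ and of $I(W;Z^n)$ over finitely supported priors. Allowing all priors can only increase them.

\begin{theorem}\label{thm:info}
Assume the hypotheses of Theorem \ref{thm:main} or Theorem \ref{thm:param}. Assume also, as in \cite{HMK}, that the infimum in \eqref{eq:excess} is attained by some $f_w^*$. Then $I_n\le\kappa_n/n$, and the minimax excess risk $v$ satisfies the following.

(a) If $\mathcal Y$ is a closed convex subset of $\{y\in\mathbb R^p:\|y\|^2\le B\}$ and $\ell(y,y')=\|y-y'\|^2$, then $v\le 2BI_n$.

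(b) If $0\le\ell\le B$ and $\E^w\ell(f_w^*(X),Y)=0$ for all $w$, then $v\le BI_n$.

(c) If $0\le\ell\le B$, then $v\le B\sqrt{I_n/2}$.
\end{theorem}

Part (b) appears in \cite{HMK} with the constant $3B$. In part (a), convexity makes explicit the convention that conditional means are allowed as predictions. Some such convention is needed: for $\mathcal Y=\{-1,1\}$, constant $X$, and the two laws $P(Y=1)=\frac12\pm\delta$, the value $v$ has order $\delta$ and $I_n=O(\delta^2)$ as $\delta\to0$ with $n$ fixed.

\section{A discussion about simplicity of proofs}\label{sec:discussion}
We compare complete proofs of Theorem \ref{thm:main}, counting the proof of any minimax theorem they invoke. All of them use the continuity of excess risk in total variation.

\textbf{(1)} The proof in \cite{HMK} needs compactness of $\Delta(\cW)$ in the Prokhorov metric, the equivalence of convergence in that metric with weak convergence, and a general minimax theorem. The present proof puts no topology on the priors and uses none of these results.

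\textbf{(2)} The shortest earlier route we know is Wald's discretization followed by a short proof of von Neumann's theorem. The proof by separation \cite{vNM} finds a nearest point in a convex set, perturbs it to obtain a hyperplane, and shows that the normal can be scaled to a strategy. Loomis's proof \cite{Loomis}, presented in \cite[Section 5]{vS}, takes optimal strategies for both players, deletes a slack row or column, and combines induction with a perturbation. Fourier--Motzkin elimination \cite{Voorneveld} removes variables one at a time. The proof by multiplicative weights \cite{FS} runs an iteration, bounds a potential from both sides, and tunes a learning rate against the number of rounds.

\textbf{(3)} The present proof shares the discretization with (2). It replaces the whole finite minimax argument by the definition \eqref{eq:h} and the identity \eqref{eq:ftc}. No mixed strategy is optimized or updated, and the designer's strategy is given by a formula. Applied to an arbitrary matrix, the same two steps prove von Neumann's equality.

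The gain is in the proof and not in computation. The density lives in a dimension equal to a covering number of the model, and we make no claim about the cost of sampling from it.

\section{Conclusion and future work}
A best response to a suitably drawn prior is nearly minimax, and this fact gives the duality theorem for excess risk by a single integration. The construction depends on a finite approximation of the model. It would be interesting to define the random prior on the whole model, so that the discretization could be removed as well.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Fix $\eps>0$.

\noindent\textbf{(Discretization)} Change the laws of the $n+1$ samples from $P^w$ to $P^{w'}$ one at a time. By \eqref{eq:tv}, each change moves the first term of \eqref{eq:excess} by at most $B\,\TV(P^w,P^{w'})$. The same bound applies to every expectation under the infimum, and so to the infimum. Thus
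\begin{equation}\label{eq:lip}
|e(A,w)-e(A,w')|\le(n+2)B\,\TV(P^w,P^{w'}).
\end{equation}
By total boundedness, there are $w_1,\dots,w_N$ such that every $w$ has an index $i$ with
\begin{equation}\label{eq:net}
e(A,w)\le e(A,w_i)+\eps\quad\text{for all }A\in\cA.
\end{equation}
Cut $[-B,B]^N$ into finitely many cubes of side at most $\eps$. For each cube that contains a risk vector $(e(A,w_i))_{i\le N}$, keep one such algorithm. Call these $A_1,\dots,A_M$.

\noindent\textbf{(Strategy)} Put $m_{ij}=v+2\eps-e(A_j,w_i)$. For $u\in[0,\infty)^N$ let
\begin{equation}\label{eq:h}
h(u)=\max_{j\le M}\sum_{i=1}^N u_i\,m_{ij},
\end{equation}
and let $J(u)$ be the least maximizing index. If $u$ is a probability vector, the choice of the $A_j$ and \eqref{eq:v} give
\[
\min_j\sum_iu_i\,e(A_j,w_i)\le\inf_A\sum_iu_i\,e(A,w_i)+\eps\le v+\eps,
\]
so $h(u)\ge\eps$. By scaling, $h(u)\ge\eps\sum_iu_i$ on $[0,\infty)^N$, and $\exp(-h)$ is integrable there. Draw $U$ with density proportional to $\exp(-h)$, and let $P_\cA$ be the law of $A_{J(U)}$.

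\noindent\textbf{(Integration)} Fix $i$ and all coordinates of $u$ except $u_i$. As a function of $u_i$, $h$ is a maximum of finitely many affine functions. It is continuous, has slope $m_{i,J(u)}$ at all but finitely many points, and tends to infinity. Therefore
\begin{equation}\label{eq:ftc}
\int_0^\infty m_{i,J(u)}\exp(-h(u))\,du_i=\exp(-h(u))\Big|_{u_i=0}\ge0.
\end{equation}
Integrate over the other coordinates. Fubini's theorem applies because the $m_{ij}$ are bounded and $\exp(-h)$ is integrable. We obtain $\E[m_{i,J(U)}]\ge0$, that is,
\[
\E[e(A_{J(U)},w_i)]\le v+2\eps\quad\text{for every }i.
\]
With \eqref{eq:net}, this proves \eqref{eq:goal}.

Finally,
\[
v\le\sup_{P_W}\inf_{P_\cA}\E_{A,W}[e]\le\inf_{P_\cA}\sup_{P_W}\E_{A,W}[e]\le v+3\eps.
\]
The first inequality holds because an average over algorithms is at least the infimum over algorithms. The second holds in every game, and the third follows from \eqref{eq:goal}. Letting $\eps\to0$ gives \eqref{eq:duality}.
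\end{proof}

\subsection{Proof of Theorem \ref{thm:param}}
\begin{proof}
We use Scheff\'e's argument \cite{Scheffe}. Let $\mu$ be the common measure. If $w_k\to w$, then
\[
\TV(P^w,P^{w_k})=\int(p_w-p_{w_k})_+\,d\mu\to0,
\]
since the integrand tends to zero and is dominated by $p_w$. The model is a continuous image of a compact space, so it is compact in total variation. Adding a constant to the loss makes it nonnegative without changing $e$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{Proof of Theorem \ref{thm:info}}
The Bayesian estimates below follow the approach of \cite{XR,HMKB}, and we claim no novelty for them. They use the chain rule, the fact that a measurable map cannot increase KL divergence, and Pinsker's inequality $\TV(P,Q)^2\le\KL(P\|Q)/2$ \cite{PW}.

\begin{proof}
By Theorem \ref{thm:main}, it suffices to bound $R=\inf_A\E_W[e(A,W)]$ for a finitely supported prior. Write $S=(Z^n,X)$ and $I=I(W;Y|S)$.

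\noindent\textbf{(Quadratic loss)} The loss is at most $4B$, so Theorem \ref{thm:main} is applicable. Since $f_W^*(X)=\E[Y|S,W]$, predicting $\E[Y|S]$ gives
\[
R\le\E\big\|\E[Y|S,W]-\E[Y|S]\big\|^2.
\]
Apply \eqref{eq:tv} to $y\mapsto\sqrt B+\langle\theta,y\rangle$ for unit vectors $\theta$. It shows that the means of two laws $P,Q$ on $\mathcal Y$ are within $2\sqrt B\,\TV(P,Q)$ of each other. By Pinsker's inequality, their squared distance is at most $2B\,\KL(P\|Q)$. Using this for the laws of $Y$ given $(S,W)$ and given $S$, and averaging, yields $R\le2BI$.

\noindent\textbf{(Bounded loss)} Draw $W'$ from the posterior of $W$ given $S$, using an independent uniform seed, and predict $f^*_{W'}(X)$. Let $P$ and $Q$ be the laws of $(S,W,Y)$ and $(S,W',Y)$, so that $\KL(P\|Q)=I$. Let $g(s,w,y)=\ell(f_w^*(x),y)$, where $s=(z^n,x)$. Each value of the seed defines an algorithm, and hence
\[
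R\le\E_Qg-\E_Pg\le B\,\TV(P,Q)\le B\sqrt{I/2}.
\]

\noindent\textbf{(Realizable case)} Here $P(g=0)=1$. Passing to the indicator of $\{g=0\}$ gives $I\ge-\log Q(g=0)\ge Q(g>0)$. Thus $R\le\E_Qg\le BI$.

\noindent\textbf{(Capacity)} The samples are i.i.d.\ given $W$, so $I(W;Z|Z^k)=I(W;Z)-I(Z^k;Z)$, which is nonincreasing in $k$. By the chain rule,
\[
nI\le nI(W;Z|Z^n)\le\sum_{k=0}^{n-1}I(W;Z|Z^k)=I(W;Z^n).
\]
Taking suprema over finitely supported priors proves all the claims.
\end{proof}

\end{document}
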